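\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\SUP}{\textnormal{SUP}}
\newcommand{\SUPD}{\textnormal{SUP}_{\textnormal{D}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\val}{val}

\title{Matching Tasks to Many Agents:\\
Near-Optimal Dominant-Strategy Contracts\\ in Quasi-Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the task-assignment model of Bollini, Castiglioni, and Marchesi, in which agents have private success probabilities and effort costs and are paid on success. For one task and independent types, they obtain an optimal dominant-strategy mechanism in polynomial time for any number of agents. With two or more tasks, their algorithm is exponential in the number of agents. We remove the single-task restriction at the price of approximation and quasi-polynomial time. For independent types, $N$ agents, $M$ tasks, and $K$ types per agent, let $n=NKM$. We give a randomized algorithm that runs in time $n^{O(\log(n/\eps)/\eps)}$ times a polynomial in the input length. Its output is always dominant-strategy incentive compatible, in expectation over the allocation lottery, and with high probability earns a $1-\eps$ fraction of the supremum profit of such mechanisms. We then drop independence. Given an oracle for the probability of a type profile, we obtain the same guarantee deterministically, in quasi-polynomial time for fixed $\eps$, when there is one task or $K$ is polylogarithmic. Finally, for independent types, a constant number of tasks, and any number of agents, we compute the supremum profit of Bayesian mechanisms exactly in polynomial time, and a $(1-\eps)$-optimal Bayesian mechanism in time polynomial in the input length and $\log(1/\eps)$.
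\end{abstract}

\clearpage
\tableofcontents
\newpage

\section{Introduction}

A principal who delegates work rarely knows how able the candidates are, and cannot watch them work. A single instrument, a payment tied to the result, must then both extract information and motivate effort. With one agent, near-optimal menus of randomized contracts can be computed efficiently~\cite{CMG22}. With several agents, the natural linear program has variables for every profile of types~\cite{CBCG24}, so its size is exponential in the number of agents.

Bollini, Castiglioni, and Marchesi~\cite{BCM26} recently identified a model in which this growth can be avoided. A principal matches $N$ agents to $M$ tasks. Each agent has one of $K$ private types, which fixes its cost and its chance of success on every task. Their main theorem concerns \emph{one task} and \emph{independent types}. It gives an optimal mechanism in the style of Myerson~\cite{Mye81}, which can be evaluated in polynomial time for every $N$ and has a dominant-strategy implementation. The proof needs both hypotheses: one task allows the types to be sorted, and independence allows each agent to be scored separately. For $M\ge2$, they approximate the best Bayesian mechanism with a linear program over all $K^N$ profiles.

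The dominant-strategy guarantee is particularly hard to extend. With independent types, Bayesian constraints involve only polynomially many interim quantities. Dominant-strategy constraints are imposed separately for every report of the other agents, and they link all the profiles together. We are led to ask:
\begin{quote}
Can near-optimal dominant-strategy contracts be computed without enumerating the type profiles, once there are several tasks or the types are correlated?
\end{quote}

\subsection{Our Contributions}

We answer positively in both cases, with no bound on the number of agents. Let $n=NKM$. Let $\SUPD$ and $\SUP$ be the supremum profits of individually rational mechanisms under dominant-strategy incentive compatibility (DSIC) and Bayesian incentive compatibility (BIC). As in~\cite{BCM26}, mechanisms may use lotteries, which agents evaluate in expectation. All our mechanisms satisfy their incentive constraints exactly. The running times in this overview omit a factor polynomial in the input length.

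\paragraph{Many tasks: a quasi-polynomial approximation scheme}
Our main result, Theorem~\ref{thm:main}, holds for independent types and arbitrary $N$, $M$, and $K$. A randomized algorithm computes a DSIC mechanism whose profit is, with high probability, at least $(1-\eps)\SUPD$. Computing the mechanism and evaluating it on a report take time
\[
 n^{O(\eps^{-1}\log(n/\eps))}.
\]
The starting point is that replacing a random $\eps$ fraction of the agents by simulated ones preserves dominant strategies and costs an $\eps$ fraction of the profit. After this change, the menu offered to each agent is close to a low-degree polynomial in the other reports. We find such polynomials by linear programming, and round them to an exactly feasible and truthful mechanism.

\paragraph{Correlated types: a local algorithm}
Theorem~\ref{thm:corr} allows an arbitrary prior, accessed through an oracle for the probability of a profile. For one task, we deterministically evaluate a DSIC mechanism with profit at least $(1-\eps)\SUPD$ in time $n^{O(\eps^{-4}\log^3(n/\eps))}$. For any number of tasks, the same holds with an additional factor $K^2$ in the exponent. The mechanism inspects only profiles close to the report in Hamming distance. Some approximation is necessary: even with one task and $K=3$, a deterministic algorithm needs $2^{N-1}$ queries to evaluate an optimal mechanism (Proposition~\ref{prop:query}).

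\paragraph{Few tasks: exact optimization in polynomial time}
For Bayesian incentives and independent types, polynomial time can be retained with any constant number of tasks. Theorem~\ref{thm:few} computes $\SUP$ exactly in time $n^{O(\min\{N,M\})}$. It also computes a BIC mechanism with profit at least $(1-\eps)\SUP$, at an additional cost polynomial in $\log(1/\eps)$. This covers both regimes of~\cite{BCM26}, namely $M=1$ and constant $N$. When $N$ and $M$ both grow, computing $\SUP$ is $\#$P-hard (Proposition~\ref{prop:sharp}).

\medskip
The first two results are measured against $\SUPD$. This equals $\SUP$ for one task and independent types~\cite{BCM26}, and we do not claim equality beyond that case. They give no closed form, and we do not know whether their running times can be made polynomial.

\subsection{Related Work}

The closest work is~\cite{BCM26}. From it we take the model, the critical values of the single-task problem, and the averaging of payments. Linear programs over probability-weighted payments, together with a perturbation that recovers finite payments, appear in~\cite{CMG22,CBCG24,BCM26}. Section~\ref{sec:menus} adapts this technique.

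Bayesian auctions with many independent bidders are usually handled through interim allocations~\cite{Bor91,AFH12}. Cai, Daskalakis, and Weinberg~\cite{CDW12} decompose these allocations into virtual welfare maximizers and obtain a randomized additive approximation scheme, which~\cite{COVZ21} make exactly BIC. Section~\ref{sec:few} follows the framework of~\cite{CDW12}, with an exact oracle in place of sampling. Exact computation is $\#$P-hard for unit-demand auctions in general~\cite{GNR15}, and Proposition~\ref{prop:sharp} is the analogue for contracts. Interim allocations do not capture dominant strategies, and the two optima can differ in multi-item auctions~\cite{Yao17}. Symmetry can be used to shrink the program over profiles~\cite{DW12}. Without symmetry, we know of no earlier approximation scheme for the multi-task dominant-strategy optimum that is subexponential in $N$.

For single-item auctions with correlated values, the optimal randomized auction can be found in time polynomial in the support of the prior~\cite{DFK11,PP11}. With oracle access, lookahead auctions give constant-factor approximations in polynomial time~\cite{Ron01,DFK11,CHLW11}. Such auctions are the single-task instances in which all success probabilities equal one. For finite value sets, Theorem~\ref{thm:corr} therefore gives the ratio $1-\eps$ in quasi-polynomial time. The view of a truthful auction as a packing of axis-parallel segments comes from~\cite{PP11}.

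Our tools come from two other areas. The approximation of noise-stable functions by low-degree polynomials, and their fitting by regression, are standard in learning theory~\cite{LMN93,KKMS08,BOW10}. The algorithm of Section~\ref{sec:corr} is a variant of parallel and distributed algorithms for packing programs~\cite{LN93,BBR97,You01,KMW06}, analyzed with a potential as in~\cite{GK07}. We need its number of rounds to depend neither on the number of profiles nor on the range of their probabilities, so we give a full proof. Simulating a distributed algorithm around a query is due to Parnas and Ron~\cite{PR07}, and local algorithms were used to enforce monotonicity on the hypercube in~\cite{LRV22}.

\section{Preliminaries}\label{sec:prelim}

We first recall the model of~\cite{BCM26}, and then restate the dominant-strategy problem in terms of menus.

\subsection{Model}

There are $N$ agents and $M$ tasks. Agent $i$ has a private type in a set $\Theta_i$ of size at most $K$, where $K\ge2$. These sets are disjoint. The profile $\theta\in\Theta=\prod_i\Theta_i$ has probability $\mu_\theta$. An agent of type $a$ who works on task $m$ bears cost $c_{a,m}\in[0,1]$ and succeeds with probability $p_{a,m}\in[0,1]$. An agent who does not work fails at no cost. Each success is worth one to the principal.

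A mechanism maps a report $\theta$ to a lottery $y(\cdot|\theta)$ over matchings $t$, and to payments $\sigma_i(t|\theta)\ge0$ that are made on success. Here $t_i\in[M]\cup\{\varnothing\}$ is the task of agent $i$, and $p_{a,\varnothing}=c_{a,\varnothing}=0$. The profit is
\[
 \sum_\theta\mu_\theta\sum_t y(t|\theta)\sum_i p_{\theta_i,t_i}\bigl(1-\sigma_i(t|\theta)\bigr).
\]
The mechanism is individually rational (IR) if $p_{\theta_i,t_i}\sigma_i(t|\theta)\ge c_{\theta_i,t_i}$ whenever $y(t|\theta)>0$. An agent decides whether to work after seeing its task and payment. Writing $[z]_+=\max\{z,0\}$, the utility of type $a\in\Theta_i$ from reporting $b$ is thus
\[
 u_i(a\to b\,|\,\theta_{-i})=\sum_t y(t|b,\theta_{-i})\bigl[p_{a,t_i}\sigma_i(t|b,\theta_{-i})-c_{a,t_i}\bigr]_+ .
\]
An IR mechanism is DSIC if $u_i(a\to a|\theta_{-i})\ge u_i(a\to b|\theta_{-i})$ for all $i,a,b,\theta_{-i}$. For independent types, it is BIC if these inequalities hold in expectation over $\theta_{-i}$. We denote the corresponding supremum profits by $\SUPD$ and $\SUP$.

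All data are rational, $L$ is the input length, and $n=NKM$. Independent priors are given by their marginals $\mu_a>0$. To \emph{evaluate} a mechanism at $\theta$ is to list the lottery $y(\cdot|\theta)$ and its payments. In the proofs we assume, without loss of generality, that $1/\eps$ is an integer and $\eps\le1/10$.

\subsection{Menus}\label{sec:menus}

A \emph{menu} for agent $i$ is a pair $g=(x,\beta)$ of nonnegative vectors indexed by $\Theta_i\times[M]$. The entry $x_{a,m}$ is the probability of receiving $m$ after reporting $a$, and $\beta_{a,m}$ is the payment weighted by this probability. Let $C_i$ be the cone of menus such that, for all $a,b\in\Theta_i$,
\begin{align}
 p_{a,m}\beta_{a,m}-c_{a,m}x_{a,m}&\ge0\qquad\forall m\in[M],\label{eq:ir}\\
 \sum_m\bigl(p_{a,m}\beta_{a,m}-c_{a,m}x_{a,m}\bigr)&\ge\sum_m\bigl[p_{a,m}\beta_{b,m}-c_{a,m}x_{b,m}\bigr]_+ .\label{eq:ic}
\end{align}
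With one auxiliary variable per bracket, this is a linear system of polynomial size. A menu is \emph{proper} if $\beta_{a,m}=0$ whenever $x_{a,m}=0$. Only proper menus correspond to finite payments. The next lemma, proved in Appendix~\ref{app:prelim}, finds the entries they can use.

\begin{lemma}\label{lem:support}
One can compute in polynomial time a set $E_i\subseteq\Theta_i\times[M]$ outside which every proper menu in $C_i$ vanishes, and a proper menu $g_i^\circ=(x_i^\circ,\beta_i^\circ)\in C_i$ such that $x_i^\circ$ is positive on $E_i$ and its entries sum to at most one.
\end{lemma}

Let $D_i$ be the polyhedron of menus in $C_i$ that vanish outside $E_i$ and satisfy $\sum_m x_{a,m}\le1$ for all $a$. It contains $0$ and $g_i^\circ$. Given a linear objective $w$, any $g=(x,\beta)\in D_i$ can be \emph{repaired} to a proper menu $\hat g=(\hat x,\hat\beta)\in D_i$. If $w(g)\le0$, take $\hat g=0$. Otherwise take $\hat g=(1-\eps)g+\eps\kappa g_i^\circ$, where $\kappa=\min\{1/N,\,w(g)/(1+|w(g_i^\circ)|)\}>0$. In both cases,
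\begin{equation}\label{eq:repair}
 \hat x\le(1-\eps)x+\eps x_i^\circ/N,\qquad w(\hat g)\ge(1-2\eps)w(g).
\end{equation}

A \emph{line} $\ell=(i,\theta_{-i})$ is the set of profiles $\{(a,\theta_{-i}):a\in\Theta_i\}$. Offering the menu $g$ to agent $i$ on this line earns
\[
 w_\ell(g)=\sum_{a\in\Theta_i}\mu_{(a,\theta_{-i})}\sum_m p_{a,m}(x_{a,m}-\beta_{a,m}).
\]
Consider the following program, which chooses a menu $g^\ell=(x^\ell,\beta^\ell)\in D_i$ for each line $\ell=(i,\theta_{-i})$:
\begin{equation}\label{prog:menus}
 \max\ \sum_\ell w_\ell(g^\ell)\qquad\text{s.t.}\qquad
 \sum_{i}x^{(i,\theta_{-i})}_{\theta_i,m}\le1\quad\forall\theta\in\Theta,\ m\in[M].
\end{equation}
It is a feasible and bounded linear program of exponential size.

\begin{lemma}\label{lem:menus}
For every prior, Program~\eqref{prog:menus} has value $\SUPD$. A feasible solution of value $V$ yields a DSIC and IR mechanism with profit at least $(1-2\eps)V$. This mechanism can be evaluated at $\theta$ in polynomial time, given $g^\ell$ and $w_\ell$ for the $N$ lines through $\theta$.
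\end{lemma}
\begin{proof}
Given a DSIC and IR mechanism and a line $\ell=(i,\theta_{-i})$, set
\begin{equation}\label{eq:induced}
 x^\ell_{a,m}=\sum_{t:t_i=m}y(t|a,\theta_{-i}),\qquad
 \beta^\ell_{a,m}=\sum_{t:t_i=m}y(t|a,\theta_{-i})\,\sigma_i(t|a,\theta_{-i}).
\end{equation}
IR gives~\eqref{eq:ir}, and DSIC gives~\eqref{eq:ic} because $[\cdot]_+$ is subadditive. These menus are proper, so they lie in $D_i$. They are feasible for~\eqref{prog:menus}, and their value is the profit of the mechanism.

Conversely, repair every menu of a feasible solution with respect to $w_\ell$. By~\eqref{eq:repair}, the result is feasible and has value at least $(1-2\eps)V$. At a report $\theta$, the numbers $\hat x^{(i,\theta_{-i})}_{\theta_i,m}$ form a fractional bipartite matching. The Birkhoff--von Neumann decomposition turns it, in polynomial time, into a lottery with the same marginals. If agent $i$ receives $m$, offer the payment $\hat\beta^{(i,\theta_{-i})}_{\theta_i,m}/\hat x^{(i,\theta_{-i})}_{\theta_i,m}$. Since the menus are proper, \eqref{eq:ir} and~\eqref{eq:ic} are exactly IR and DSIC, and the profit is the value of the repaired solution. Letting $\eps\to0$ shows that the program has value $\SUPD$.
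\end{proof}

\section{Dominant Strategies with Many Tasks}\label{sec:many}

In this section types are independent. We show that Program~\eqref{prog:menus} has a near-optimal solution that is close to a low-degree polynomial. We then show how to round any polynomial to a feasible solution, with a loss bounded by a convex function of its coefficients. This lets us search for the coefficients by linear programming.

Since $\SUPD$ may be exponentially small, we first normalize the objective. By independence, $w_{(i,\theta_{-i})}(g)=\mu_{\theta_{-i}}U_i(g)$, where
\[
 U_i(g)=\sum_{a\in\Theta_i}\mu_a\sum_m p_{a,m}(x_{a,m}-\beta_{a,m}).
\]
Compute $W=\max_i\max_{g\in D_i}U_i(g)$. Serving a single agent is feasible, so $W\le\SUPD$. If $W=0$, assigning nothing is optimal. Assume $W>0$, and define
\[
 Q_i=\bigl\{(x,\,U_i(g)/W)\;:\;g=(x,\beta)\in D_i,\ U_i(g)\ge0\bigr\}.
\]
This polytope contains the origin and lies in a unit cube of dimension at most $KM+1$.

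A \emph{system} $h$ consists of functions $h_i$ from $\Theta_{-i}$ to the ambient space of $Q_i$. We write $h_i^{a,m}$ for the allocation coordinates and $h_i^0$ for the last coordinate, and put
\[
 \Lambda_m(h,\theta)=\sum_i h_i^{\theta_i,m}(\theta_{-i}),\qquad
 \val(h)=\sum_i\E\,h_i^0(\theta_{-i}).
\]
The system is \emph{feasible} if each $h_i$ takes values in $Q_i$ and all loads $\Lambda_m(h,\theta)$ are at most one. Menus with negative profit can be replaced by zero in~\eqref{prog:menus}. Hence the largest value of a feasible system is $V^\star=\SUPD/W\ge1$.

\subsection{Smoothing the menus}

We use the orthogonal decomposition of functions of independent variables~\cite[Chapter~8]{OD14}. Every such function can be written as $F=\sum_J F_J$, where $J$ ranges over sets of variables and
\[
 F_J=\sum_{S\subseteq J}(-1)^{|J\setminus S|}\,\E[F\mid\theta_S].
\]
The components $F_J$ are pairwise orthogonal, and $F_J$ depends only on $\theta_J$. Let $\rho=1-\eps$. Let $T_\rho F(\theta)$ be the expectation of $F$ when each coordinate of $\theta$ is independently kept with probability $\rho$ and otherwise redrawn from its prior. Then $T_\rho F=\sum_J\rho^{|J|}F_J$. We apply these operations to vectors coordinate by coordinate.

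\begin{lemma}\label{lem:smooth}
If $h$ is feasible, then the system $h'_i=\rho\,T_\rho h_i$ is feasible and $\val(h')=\rho\val(h)$.
\end{lemma}
\begin{proof}
The values of $h'_i$ lie in $Q_i$, since $Q_i$ is convex and contains the origin. Fix $\theta$. Let $S$ be the random set of kept agents, and let $\theta'$ be the profile after redrawing the others. The event $i\in S$ is independent of $\theta'_{-i}$ and implies $\theta'_i=\theta_i$. Therefore
\[
 \Lambda_m(h',\theta)=\E\Bigl[\sum_{i\in S}h_i^{\theta'_i,m}(\theta'_{-i})\Bigr]\le\E\,\Lambda_m(h,\theta')\le1 .
\]
The claim on the value holds because $T_\rho$ preserves expectations.
\end{proof}

A menu must be honored for every report of its agent, however unlikely. We thus need a truncation bound that survives conditioning on a type of arbitrarily small probability.

\begin{lemma}\label{lem:truncate}
Let $F$ take values in $[0,1]$, and let $\tau=\sum_{|J|>d}\rho^{|J|}F_J$. Then $\E[\,|\tau|\mid\theta_i=a\,]\le2\rho^{d+1}$ for every agent $i$ and type $a\in\Theta_i$.
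\end{lemma}
\begin{proof}
Consider the two functions of $\theta_{-i}$ given by $F'=\E[F\mid\theta_{-i}]$ and $F''=F(a,\cdot)-F'$. Both are bounded by one in absolute value. For $J\not\ni i$, the formula for the components gives $F_J=F'_J$ and $F_{J\cup\{i\}}(a,\cdot)=F''_J$. Hence
\[
 \tau(a,\cdot)=\sum_{J\not\ni i,\ |J|>d}\rho^{|J|}F'_J+\sum_{J\not\ni i,\ |J|\ge d}\rho^{|J|+1}F''_J .
\]
By orthogonality, each sum has $L_2$ norm at most $\rho^{d+1}$.
\end{proof}

\subsection{Rounding and fitting}

Let $f$ be any system. We measure its infeasibility at a profile, and along a line, by
\begin{align*}
 \Delta(f,\theta)&=\max_m\,[\Lambda_m(f,\theta)-1]_+ +\sum_j\dist\bigl(f_j(\theta_{-j}),Q_j\bigr),\\
 \Delta_i(f,\theta_{-i})&=\max_{a\in\Theta_i}\Delta\bigl(f,(a,\theta_{-i})\bigr),
\end{align*}
where $\dist$ is the distance in the maximum norm. The quantity $\Delta_i$ does not depend on the report of agent $i$. We can therefore use it to scale that agent's whole menu without affecting incentives. Define
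\[
 \Psi(f,\theta)=\sum_i\bigl(f_i^0(\theta_{-i})-2\Delta_i(f,\theta_{-i})\bigr),
\]
which is concave in $f$.

\begin{lemma}\label{lem:round}
Let $\bar f_i(\theta_{-i})$ be a point of $Q_i$ closest to $f_i(\theta_{-i})$. Then the system
\[
 \hat f_i(\theta_{-i})=\frac{\bar f_i(\theta_{-i})}{1+\Delta_i(f,\theta_{-i})}
\]
is feasible, and $\val(\hat f)\ge\E\,\Psi(f,\theta)$.
\end{lemma}
\begin{proof}
Scaling toward the origin keeps a point in $Q_i$. By the definition of $\Delta$, we have $\Lambda_m(\bar f,\theta)\le1+\Delta(f,\theta)$. The terms of this load are nonnegative, and each is divided by at least $1+\Delta(f,\theta)$. Thus $\hat f$ is feasible. Since $\bar f_i^0\in[0,1]$, we have $\hat f_i^0\ge\bar f_i^0-\Delta_i$. Moreover, $\bar f_i^0\ge f_i^0-\dist(f_i,Q_i)\ge f_i^0-\Delta_i$. Summing over $i$ and taking expectations gives the bound.
\end{proof}

Set $d=\lceil\eps^{-1}\ln(16n^2/\eps)\rceil$. Let $\mathcal F$ be the class of systems in which every coordinate of every $f_i$ has the form
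\[
 \sum_{J\subseteq[N]\setminus\{i\},\ |J|\le d}z_{J}(\theta_J),\qquad\text{with all }|z_J(\theta_J)|\le2^d .
\]
The table entries $z_J(\theta_J)$ are the parameters of $f$. There are $n^{O(d)}$ of them.

\begin{lemma}\label{lem:lowdegree}
Some $f\in\mathcal F$ satisfies $\E\,\Psi(f,\theta)\ge\rho V^\star-\eps$.
\end{lemma}
\begin{proof}
Let $h$ be an optimal feasible system, let $h'$ be as in Lemma~\ref{lem:smooth}, and put
\[
 f_i=\rho\sum_{|J|\le d}\rho^{|J|}(h_i)_J .
\]
Every coordinate of $(h_i)_J$ is bounded by $2^{|J|}$, so $f\in\mathcal F$. Truncation preserves expectations, so $\val(f)=\rho V^\star$. Since $h'$ is feasible,
\[
 \Delta(f,\theta)\le2\sum_j\bigl\|f_j(\theta_{-j})-h'_j(\theta_{-j})\bigr\|_\infty .
\]
Bound each norm by the sum over its at most $2KM$ coordinates, and apply Lemma~\ref{lem:truncate}. For all $i$ and $a\in\Theta_i$, this gives $\E\,\Delta(f,(a,\theta_{-i}))\le8n\rho^{d+1}$. Bounding the maximum over $a$ by a sum, we obtain
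\[
 2\sum_i\E\,\Delta_i(f,\theta_{-i})\le16NKn\rho^{d+1}\le16n^2e^{-\eps d}\le\eps .\qedhere
\]
\end{proof}

It remains to maximize $\E\,\Psi$ over $\mathcal F$, which we do on a sample.

\begin{theorem}\label{thm:main}
Suppose that types are independent, and let $\eps,\delta\in(0,1)$. There is a randomized algorithm that runs in time
\[
 n^{O(\eps^{-1}\log(n/\eps))}\cdot\poly\bigl(L,\log(1/\delta)\bigr)
\]
and always outputs the description of a DSIC and IR mechanism. With probability at least $1-\delta$, its profit is at least $(1-\eps)\SUPD$. Given the description, the mechanism can be evaluated deterministically at any report within the same time bound.
\end{theorem}
\begin{proof}
For each $\theta$, the function $\Psi(\cdot,\theta)$ vanishes at $f=0$ and is $n^{O(d)}$-Lipschitz in the maximum norm of the parameters. Its absolute value on $\mathcal F$ is therefore at most $n^{O(d)}$. Note that $1/\eps\le d$. Hence a grid of $\exp(n^{O(d)})$ parameter vectors approximates $\Psi(f,\cdot)$ uniformly within $\eps/3$ for every $f\in\mathcal F$.

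Draw $n^{O(d)}\log(2/\delta)$ independent profiles from the prior. By Hoeffding's inequality and a union bound over the grid, with probability at least $1-\delta$ the sample average of $\Psi(f,\cdot)$ is within $\eps$ of its expectation for all $f\in\mathcal F$.

Compute $f\in\mathcal F$ maximizing the sample average. Each $Q_j$ is the projection of a polyhedron with a polynomial-size description, and the maxima and distances enter $\Psi$ with a negative sign. So this is a linear program of size polynomial in $L$, the number of parameters, and the sample size. On the event above, Lemmas~\ref{lem:round} and~\ref{lem:lowdegree} give
\[
 \val(\hat f)\ge\E\,\Psi(f,\theta)\ge(1-\eps)V^\star-3\eps\ge(1-4\eps)V^\star,
\]
where the last step uses $V^\star\ge1$.

The parameters of $f$ are the description of the mechanism. For a line $(i,\theta_{-i})$, we compute $\hat f_i(\theta_{-i})$ by evaluating $\Delta$ at the at most $K$ profiles of the line. We then find a menu of $D_i$ that maps to this point of $Q_i$. Both steps use a fixed deterministic linear programming algorithm, so the menu depends only on $f$ and the line.

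By Lemma~\ref{lem:round}, these menus are feasible for~\eqref{prog:menus} whatever the sample was, and their value is $W\val(\hat f)$. Lemma~\ref{lem:menus} turns them into a DSIC and IR mechanism. On the event above its profit is at least $(1-6\eps)\SUPD$. Rescaling $\eps$ completes the proof.
\end{proof}

The three lemmas on systems and the sampling argument use only that each $Q_i$ is a compactly described polytope in the unit cube containing the origin. They apply unchanged when $Q_i$ describes the truthful menus of a unit-demand or additive bidder with an explicit list of types, and then approximate the optimal truthful-in-expectation revenue from independent bidders.

\section{Correlated Types}\label{sec:corr}

We now let $\mu$ be arbitrary. It is given by an oracle that returns $\mu_\theta$ as a rational number of at most $L$ bits.\footnote{The algorithm never uses that the probabilities sum to one. It is enough to know them up to a common positive factor, as in a Markov random field.} Redrawing types no longer preserves the prior, so the argument of Section~\ref{sec:many} does not apply. We instead treat~\eqref{prog:menus} as a packing problem, and solve it in few rounds of communication between intersecting lines. The menu of a line then depends only on the prior near that line.

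\subsection{Reducing to few families of menus}

Say that $(x',\beta')$ \emph{dominates} $(x,\beta)$ if $x'\le x$ and, for every type $a$,
\[
 \sum_m p_{a,m}(x'_{a,m}-\beta'_{a,m})\ge\sum_m p_{a,m}(x_{a,m}-\beta_{a,m}).
\]
Replacing a menu by a dominating one preserves the constraints of~\eqref{prog:menus} and does not lower the objective.

When $M=1$, we drop the task index and let $v_a=c_a/p_a$ be the critical value of a type with $p_a>0$. The \emph{posted-payment family} with payment $v$ consists of the following menus. All types with $v_a<v$ are served, together with an arbitrary subset of the \emph{optional} types, those with $v_a=v$. Served types have $(x_a,\beta_a)=(1,v)$, and all other types have $(0,0)$. These menus are proper and satisfy~\eqref{eq:ir} and~\eqref{eq:ic}, so they lie in $D_i$. The next lemma is proved in Appendix~\ref{app:corr}.

\begin{lemma}\label{lem:families}
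Let $G=K$ if $M=1$, and $G=(KM)^{O(K^2)}$ otherwise. For each agent $i$, one can compute in time $\poly(G,L)$ at most $G$ families of menus in $D_i$, each of which is a singleton or a posted-payment family, with the following property. Every menu in $D_i$ is dominated by a nonnegative combination of their members whose coefficients sum to at most one.
\end{lemma}

\subsection{A local pricing algorithm}

We introduce a \emph{resource} of capacity one for each pair $(\theta,m)$ and for each line. A menu $g=(x,\beta)$ placed on $\ell=(i,\theta_{-i})$ uses $A_e(g)=x_{a,m}$ units of the resource $e=((a,\theta_{-i}),m)$, and $A_\ell(g)=1$ unit of the resource $\ell$. We say that $\ell$ \emph{touches} these resources, and set $A_e(g)=0$ for all others. A line touches at most $KM+1$ resources, and a resource is touched by at most $N$ lines.

Each resource gets a scale that can be computed locally:
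\[
 s_e=\sum_{\ell\text{ touches }e}W_\ell,\qquad\text{where }W_\ell=\max_{g\in D_i}w_\ell(g)\ge0\text{ for }\ell=(i,\theta_{-i}).
\]
Serving one agent alone is feasible, so $\sum_\ell W_\ell\le N\,\SUPD$. Consequently,
\begin{equation}\label{eq:scales}
 \sum_e s_e\le2n\,\SUPD .
\end{equation}
This bound takes the place of the number of constraints in the usual analysis of packing algorithms.

Let $\omega=1+\eps$, and let $H$ be the least multiple of $1/\eps$ with $\omega^{\eps H}\ge4n/\eps$. Let $\eta=1/(3H)$, and let $R$ be the least integer with $(1+\eta)^R>2NG+1$. The step sizes $\zeta_r=\eta(1+\eta)^{r-1}/(NG)$ satisfy
\begin{equation}\label{eq:steps}
 \zeta_r=\eta\Bigl(\frac1{NG}+\sum_{r'<r}\zeta_{r'}\Bigr),\qquad\sum_{r=1}^R\zeta_r>2 .
\end{equation}
The algorithm keeps a load $\Lambda_e$ for each resource, initially zero. The price of $e$ is $\pi_e=s_e\omega^{H\Lambda_e}$. To keep all numbers rational, the algorithm uses $\hat\pi_e=s_e\omega^{\lfloor H\Lambda_e\rfloor}\in[\pi_e/\omega,\pi_e]$.

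There are $H$ phases of $R$ rounds each. In round $r$ of phase $k$, all lines $\ell$ simultaneously do the following for each of their families, using the prices at the start of the round.
\begin{enumerate}
\item Choose the member $g$ with the largest \emph{surplus} $\omega^k w_\ell(g)-\sum_eA_e(g)\hat\pi_e$. In a posted-payment family the surplus is additive over the served types, and we serve an optional type exactly when its term is positive.
\item If the surplus is positive, call the family \emph{active}, add $\zeta_r g$ to the menu of $\ell$, and raise each load $\Lambda_e$ by $\zeta_rA_e(g)$.
\end{enumerate}
At the end, each line outputs its accumulated menu divided by $1+5\eps$.

Prices never fall. Within a phase, an inactive family therefore stays inactive, and the set of served optional types can only shrink. So the usage vector $A(g)$ of a family, taken to be zero when the family is inactive, is nonincreasing during a phase.

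\begin{lemma}\label{lem:feasible}
No round raises a load by more than $1/H$, and no load ever exceeds $1+5\eps$. In particular, the output is feasible for Program~\eqref{prog:menus}.
\end{lemma}
\begin{proof}
We use induction on the rounds, so all loads are at most $2$ before the current one. At most $NG$ pairs of a line and a family contribute to a resource $e$. Multiply the identity in~\eqref{eq:steps} by the current usage of each pair, and sum over the pairs. As usages are nonincreasing within the phase, the increase of $\Lambda_e$ is at most $\eta(1+\Lambda_e)\le1/H\le\eps$.

Call a contribution to $\Lambda_e$ \emph{small} if $A_e(g)<\eps/N$, and \emph{large} otherwise. After the current round, each line resource has load at most $2+\eps$. This load is the total coefficient of the menus added to the line. Hence the small contributions to $\Lambda_e$ sum to at most $(\eps/N)\cdot N(2+\eps)\le3\eps$.

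If a line $\ell$ makes a large contribution with a menu $g$, positivity of the surplus gives
\[
 \frac\eps N\,s_e\,\omega^{H\Lambda_e-1}\le A_e(g)\hat\pi_e<\omega^Hw_\ell(g)\le\omega^Hs_e .
\]
Thus $s_e>0$ and $\omega^{H(\Lambda_e-1)}<\omega N/\eps\le\omega^{\eps H}$, so $\Lambda_e<1+\eps$ at the start of that round. Considering the last such round, the large contributions sum to at most $1+2\eps$. The load is therefore at most $1+5\eps$.

After the final scaling all loads are at most one. Each output menu is then a convex combination of members of $D_i$ and the zero menu, and the constraints of~\eqref{prog:menus} hold.
\end{proof}

\begin{lemma}\label{lem:profit}
The output has value at least $(1-9\eps)\SUPD$.
\end{lemma}
\begin{proof}
Only menus with positive profit are added, so we may assume $\SUPD>0$. Let $\Phi=\sum_e\pi_e$. We claim that at the end of phase $k\ge0$, every member $g$ of every family on every line $\ell$ satisfies
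\begin{equation}\label{eq:dual}
 \sum_eA_e(g)\pi_e\ge\omega^kw_\ell(g).
\end{equation}
For $k=0$, that is, at the start, this follows from $\pi_\ell=W_\ell$. If it failed for $k\ge1$, then $g$ would have had positive surplus throughout the phase. Its family would have been active in all $R$ rounds, and~\eqref{eq:steps} would give $\Lambda_\ell>2$. This contradicts Lemma~\ref{lem:feasible}.

By Lemma~\ref{lem:families}, some nonnegative combination of family members on the lines has value at least $\SUPD$ and uses at most one unit of every resource. Summing~\eqref{eq:dual} with its coefficients shows that $\Phi\ge\omega^k\SUPD$ from the end of phase $k$ onward.

Consider a round of phase $k$. Let $\gamma_e\le1/H$ be the increase of $\Lambda_e$, and let $\xi$ be the total profit of the menus added. Since $\omega^z-1\le\eps z$ on $[0,1]$, the potential grows by at most $\eps H\sum_e\pi_e\gamma_e$. Every added menu satisfies $\sum_eA_e(g)\pi_e\le\omega^{k+1}w_\ell(g)$. So the growth is at most
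\[
 \eps H\omega^{k+1}\xi\le\eps H\omega^2\,\frac{\Phi\,\xi}{\SUPD},
\]
where $\Phi\ge\omega^{k-1}\SUPD$ is the potential before the round.

Let $V$ be the total profit before the final scaling. Over all rounds, $\ln\Phi$ grows by at most $\eps H\omega^2V/\SUPD$. Initially $\Phi\le\omega^{\eps H}\SUPD$ by~\eqref{eq:scales}, and finally $\Phi\ge\omega^H\SUPD$. Hence
\[
 (1-\eps)H\ln\omega\le\eps H\omega^2V/\SUPD .
\]
As $\ln\omega\ge\eps/\omega$, we get $V\ge(1-\eps)\omega^{-3}\SUPD$. Dividing by $1+5\eps$ proves the lemma.
\end{proof}

The algorithm acts on exponentially many lines, but only a few of them influence the outcome at a given report.

\begin{theorem}\label{thm:corr}
Let $\mu$ be any prior, given by an oracle, and let $\eps\in(0,1)$. There is a DSIC and IR mechanism with profit at least $(1-\eps)\SUPD$ that a deterministic algorithm evaluates at any report in time
\[
 n^{O(\eps^{-4}\log^3(n/\eps))}\poly(L)\quad\text{if }M=1,
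\]
and in time $n^{O(K^2\eps^{-4}\log^3(n/\eps))}\poly(L)$ for arbitrary $M$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:menus} to the output of the pricing algorithm. By Lemmas~\ref{lem:feasible} and~\ref{lem:profit}, we obtain a DSIC and IR mechanism with profit at least $(1-11\eps)\SUPD$, and we rescale $\eps$.

The total number of rounds is
\[
 T=HR=O\bigl(\eps^{-4}\log^2(n/\eps)\log(2NG)\bigr).
\]
Call two lines adjacent if they share a profile. Each line has at most $NK$ neighbors. What a line adds in a round is determined by the prior on it and on its neighbors, and by what these lines added earlier. By induction, its menu after $j$ rounds is determined by the prior on the lines within distance $j$.

To evaluate the mechanism at $\theta$, we need only the menus of the $N$ lines through $\theta$. We obtain them by simulating the algorithm on the $n^{O(T)}$ lines within distance $T$ of these. Each $W_\ell$ is the value of a small linear program, and all numbers in the simulation have $\poly(L,G,T)$ bits. Substituting the two bounds on $G$ from Lemma~\ref{lem:families} gives the stated times.
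\end{proof}

\subsection{A lower bound for exact optimization}

The exact optimality obtained in~\cite{BCM26} for one task cannot be retained efficiently under correlation.

\begin{proposition}\label{prop:query}
Let $M=1$, $K=3$, $N\ge2$, and $\eps=1/(40(2^N+1))$. Any deterministic algorithm that, for every prior, evaluates a DSIC and IR mechanism with profit at least $(1-\eps)\SUPD$ makes at least $2^{N-1}$ oracle queries on some instance and report.
\end{proposition}
\begin{proof}
Give every agent types $1,2,3$ with $(p,c)$ equal to $(\eps,0)$, $(\eps/2,0)$, and $(1,1/2)$. Fix a Hamiltonian cycle of the hypercube $\{1,2\}^N$. Associate its edge $\{(1,\theta_{-i}),(2,\theta_{-i})\}$ with the profile $(3,\theta_{-i})$. Let $Z=2^N+1$. The profile of one hidden edge $e^\star$ has probability $2/Z$, and the profile of each other edge of the cycle has probability $1/Z$.

Take the perfect matching of the cycle that contains $e^\star$. Posting the payment $1/2$ to all three types on its lines shows that $\SUPD\ge(2^{N-1}+1)/(2Z)$.

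Now consider a mechanism as in the statement. For an edge $e$, let $z_e$ be the probability that agent $i$ gets the task at the associated profile $(3,\theta_{-i})$. Types $1$ and $2$ have a smaller critical value than type $3$, so agent $i$ gets the task with probability at least $z_e$ at both endpoints of $e$ (see Appendix~\ref{app:corr}). Thus $z$ is a fractional matching of the cycle, and $\sum_ez_e\le2^{N-1}$. By IR, serving type $3$ earns at most $1/2$. Types $1$ and $2$ contribute at most $\eps$ in total. Since $\SUPD\le1$, it follows that
\[
 z_{e^\star}+\sum_ez_e\ge2^{N-1}+1-4Z\eps=2^{N-1}+0.9 .
\]
So $z_{e^\star}\ge0.9$, and the unused capacities of the vertices sum to at most $0.2$. Moving two edges along the cycle lowers $z_e$ by at most the unused capacity of the second vertex passed. Hence $z_e\ge0.7$ on all edges with the parity of $e^\star$, and $z_e\le0.3$ on the others.

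The output at the profile of any fixed edge therefore reveals the parity of $e^\star$. Answer $1/Z$ to every query about an edge of the cycle, and $0$ to all other queries. After fewer than $2^{N-1}$ queries, both parities are still possible.
\end{proof}

\section{Bayesian Mechanisms for Few Tasks}\label{sec:few}

We return to independent types and consider the benchmark $\SUP$. Let $P$ be the set of interim allocations, that is, of vectors
\[
 x_{a,m}=\Pr[\,i\text{ receives }m\mid\theta_i=a\,]\qquad(i\in[N],\ a\in\Theta_i,\ m\in[M])
\]
induced by allocation rules. It is a polytope of dimension at most $n$. It is closed under decreasing entries toward zero, since assignments can be cancelled at random. Its vertices come from deterministic rules, so their entries are sums of products of prior probabilities and have $\poly(L)$ bits.

\begin{lemma}\label{lem:interim}
We have
\begin{equation}\label{prog:interim}
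 \SUP=\max\Bigl\{\sum_iU_i(g_i)\;:\;g_i=(x_i,\beta_i)\in D_i,\ (x_1,\dots,x_N)\in P\Bigr\}.
\end{equation}
Let $(\hat x,\hat\beta)$ be obtained by repairing each menu $g_i$ of an optimal solution with respect to $U_i$. Then $\hat x\in P$. Any allocation rule inducing $\hat x$, together with the payments $\hat\beta_{a,m}/\hat x_{a,m}$, is BIC and IR and has profit at least $(1-2\eps)\SUP$.
\end{lemma}
\begin{proof}
Given a BIC and IR mechanism, average~\eqref{eq:induced} over $\theta_{-i}$. The resulting menu is proper and satisfies~\eqref{eq:ir}. It satisfies~\eqref{eq:ic} by BIC and the subadditivity of $[\cdot]_+$. So the maximum in~\eqref{prog:interim} is at least $\SUP$.

The vector $(x_i^\circ/N)_i$ lies in $P$: pick a uniformly random agent and offer it $g_i^\circ$. By~\eqref{eq:repair}, convexity, and downward closure, $\hat x\in P$. For the stated payments, \eqref{eq:ir} and~\eqref{eq:ic} are exactly IR and BIC. By~\eqref{eq:repair}, the profit is at least $1-2\eps$ times the maximum. Letting $\eps\to0$ gives equality in~\eqref{prog:interim}.
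\end{proof}

To solve~\eqref{prog:interim}, we need to optimize over $P$. The key fact is that the event that a given matching is optimal factors across the agents.

\begin{lemma}\label{lem:oracle}
Let $r=\min\{N,M\}$. A linear function can be maximized exactly over $P$ in time $n^{O(r)}$ times a polynomial in $L$ and its encoding length. The maximizer is returned with weights $\varphi_{a,m}$ such that it is induced by the rule choosing the matching of maximum weight under $\varphi_{\theta_i,m}$.
\end{lemma}
\begin{proof}
Write the objective as $\sum_{a,m}\mu_a\varphi_{a,m}x_{a,m}$. It is maximized by choosing a maximum-weight matching at every profile. Scale $\varphi$ to be integral, and add $2^{-j}$ to the $j$th pair $(a,m)$. Distinct matchings between types and tasks now have distinct weights, and the unique optimum at each profile is also optimal for the original weights.

Fix a matching $\mathfrak m$ between tasks and a set $S$ of types of distinct agents. We claim that $\mathfrak m$ is chosen at $\theta$ if and only if
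\begin{enumerate}
\item $\theta$ contains all the types in $S$;
\item $\mathfrak m$ is optimal when only the types in $S$ are present;
\item for each agent $j$ without a type in $S$, $\mathfrak m$ is optimal when only $S\cup\{\theta_j\}$ is present.
\end{enumerate}
Necessity is clear. For sufficiency, suppose that $\mathfrak m'$ is better than $\mathfrak m$ at $\theta$. Then switching along some path or cycle of their symmetric difference improves $\mathfrak m$. A type outside $S$ can lie on this component only as the endpoint of a path, with its edge in $\mathfrak m'$. An alternating path whose two end edges are in $\mathfrak m'$ has odd length, so only one of its endpoints is a type. The improvement thus uses at most one type outside $S$, contradicting the second or third condition.

The probability that $\mathfrak m$ is chosen is therefore zero or a product with one factor per agent. Each factor is found by solving at most $K$ matching problems. There are at most $(n+1)^r$ candidates $\mathfrak m$, and $\mu_ax_{a,m}$ is the total probability of those containing $(a,m)$.
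\end{proof}

We use the equivalence of optimization and separation~\cite[Theorem~6.4.9]{GLS88}: for a rational polyhedron with a known bound on the encoding length of its vertices and rays, or of its facets, either problem can be solved in deterministic polynomial time given an oracle for the other.

\begin{theorem}\label{thm:few}
Suppose that types are independent, and let $r=\min\{N,M\}$. Then $\SUP$ can be computed exactly in deterministic time $n^{O(r)}\poly(L)$. For every $\eps\in(0,1)$, a BIC and IR mechanism with profit at least $(1-\eps)\SUP$ can be computed in deterministic time $n^{O(r)}\poly(L,\log(1/\eps))$.

The mechanism draws one of at most $n+1$ tables $\varphi$ of virtual utilities, independently of the reports, and chooses the matching of maximum weight under $\varphi_{\theta_i,m}$. An agent's payment depends only on its own report and its task.
\end{theorem}
\begin{proof}
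Lemma~\ref{lem:oracle} yields a separation algorithm for $P$, and hence for the feasible region of~\eqref{prog:interim}. We can thus solve that program exactly. Repair its solution as in Lemma~\ref{lem:interim}, with $\eps/2$ in place of $\eps$. The vector $\hat x\in P$ has $\poly(L,\log(1/\eps))$ bits.

It remains to implement $\hat x$. Run the separation algorithm on $\hat x$, and let $Y$ be the set of polynomially many vertices returned by the optimization oracle during the run. The same answers are valid for the polytope $\operatorname{conv}(Y)$, which obeys the same bound on encoding length. The run accepts $\hat x$, so $\hat x\in\operatorname{conv}(Y)$. A basic solution of a linear system writes $\hat x$ as a convex combination of at most $n+1$ points of $Y$. Each comes with a table $\varphi$, and drawing the tables with these coefficients induces $\hat x$. Lemma~\ref{lem:interim} now gives the result.
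\end{proof}

Exact computation is hard without a bound on $\min\{N,M\}$. The proof is in Appendix~\ref{app:few}.

\begin{proposition}\label{prop:sharp}
Computing $\SUP$ or $\SUPD$ exactly is $\#$P-hard under Turing reductions, even with independent types and $K=2$.
\end{proposition}

\newpage
\appendix
\section*{Appendix}

\section{Omitted Proofs from Section~\ref{sec:prelim}}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:support}]
Start with $E=\Theta_i\times[M]$. For $e\in E$, test by linear programming whether some menu in $C_i$ vanishes outside $E$ and has $x_e\ge1$. If not, delete $e$. Repeat until no deletion is possible, and let $E_i$ be the final set.

Every proper menu in $C_i$ vanishes outside $E$ throughout. Indeed, when $e$ is deleted, such a menu must have $x_e=0$, since otherwise a multiple of it would pass the test. Properness then gives $\beta_e=0$.

At the end, every $e\in E_i$ has a witness that vanishes outside $E_i$. The sum of the witnesses lies in $C_i$, vanishes outside $E_i$, and has $x>0$ on $E_i$. It is therefore proper, and scaling it down gives $g_i^\circ$.
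\end{proof}

\section{Omitted Proofs from Section~\ref{sec:corr}}\label{app:corr}

\begin{proof}[Proof of Lemma~\ref{lem:families}]
\emph{One task.} This is the payment characterization of~\cite{BCM26}, applied to a single menu. Take one posted-payment family for each critical value, and let $(x,\beta)\in D_i$. Types with $p_a=0$ earn no profit, and we leave them unserved. For the other types, \eqref{eq:ir} and~\eqref{eq:ic} give
\[
 \beta_a-v_ax_a\ge\max\{0,\ \beta_b-v_ax_b\}.
\]
Adding the inequalities for $(a,b)$ and $(b,a)$ shows that $v_a<v_b$ implies $x_a\ge x_b$. We can thus number these types $1,\dots,q$ so that $v$ is nondecreasing and $x$ is nonincreasing. Put $x_{q+1}=\beta_{q+1}=0$. Then $\beta_a\ge\beta_{a+1}+(x_a-x_{a+1})v_a$, and so
\[
 \beta_a\ge\sum_{j\ge a}(x_j-x_{j+1})v_j .
\]
Let $g_j$ post the payment $v_j$ and serve the first $j$ types. It belongs to the family of $v_j$. The combination $\sum_j(x_j-x_{j+1})g_j$ dominates $(x,\beta)$, and its coefficients sum to $x_1\le1$.

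\emph{Several tasks.} For a task $m$, let $\mathcal R_m$ consist of the vectors $(1,0)$, $(0,1)$, and $(1,c_{a,m}/p_{a,m})$ for the types $a\in\Theta_i$ with $p_{a,m}>0$. They cut the quadrant of pairs $(x,\beta)$ into sectors. On each sector, none of the functions $p_{a,m}\beta-c_{a,m}x$ changes sign, so every $\psi_{a,m}(x,\beta)=[p_{a,m}\beta-c_{a,m}x]_+$ is linear there.

Introduce a variable $z_{a,m,\nu}\ge0$ for each $(a,m)\in E_i$ and each $\nu=(\nu_1,\nu_2)\in\mathcal R_m$ with $p_{a,m}\nu_2\ge c_{a,m}\nu_1$. Let $Z_i$ be the polyhedron defined by
\[
 \sum_{m,\nu}z_{a,m,\nu}\,\psi_{a,m}(\nu)\ge\sum_{m,\nu}z_{b,m,\nu}\,\psi_{a,m}(\nu)\quad\forall a\ne b,
 \qquad\sum_{m,\nu}z_{a,m,\nu}\,\nu_1\le1\quad\forall a .
\]
Map $z$ to the menu $(x_{a,m},\beta_{a,m})=\sum_\nu z_{a,m,\nu}\,\nu$. The image of $Z_i$ lies in $D_i$, because the vectors allowed for $a$ satisfy~\eqref{eq:ir} and $\psi_{a,m}$ is subadditive.

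Conversely, take a menu in $D_i$. Write each pair $(x_{a,m},\beta_{a,m})$ as a multiple of one vector of $\mathcal R_m$, or else as a positive combination of the two vectors bounding its sector. The vectors used satisfy~\eqref{eq:ir} for $a$, and all the functions $\psi_{b,m}$ are additive on this decomposition. The menu is therefore the image of a point of $Z_i$.

The polyhedron $Z_i$ has at most $KM(K+2)$ variables, and at most $K^2$ constraints besides nonnegativity. Enumerating bases lists its $(KM)^{O(K^2)}$ vertices. Their images are our singleton families. Every point of $Z_i$ is a convex combination of vertices plus a recession direction. By the second group of constraints, such a direction uses only $\nu=(0,1)$, so it only adds payments. Discarding it gives a dominating menu.
\end{proof}

\section{Omitted Proofs from Section~\ref{sec:few}}\label{app:few}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
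We reduce from counting the solutions of \textsc{Subset Sum}. Let $q_1,\dots,q_r$ be positive integers with $r\ge2$, let $T\ge0$ be an integer, and put $\gamma=1/(4(T+\sum_iq_i))$. Take $N=M=r$ and set all costs to zero. Agent $i$ has two equally likely types, which succeed on task $i$ with probabilities $1/2$ and $1/2+\gamma q_i$. Both succeed on task $i+1$, taken modulo $r$, with probability $1/2+\gamma T/r$. All other success probabilities are zero.

With zero payments every allocation rule is DSIC and IR, and positive payments only lower the profit. So $\SUP$ and $\SUPD$ both equal the expected maximum weight of a matching, with the success probabilities as weights. The edges of positive weight form a cycle of length $2r$. A matching with fewer than $r$ of them has weight below $r/2$, so the optimum is one of the two perfect matchings of the cycle. Let $S$ be the sum of a uniformly random subset of the $q_i$. Then
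\[
 \SUP=\SUPD=r/2+\gamma F(T),\qquad\text{where }F(T)=\E\max\{S,T\}.
\]
For $T\ge1$ we have $F(T+1)-2F(T)+F(T-1)=\Pr[S=T]$. Three evaluations thus give the number of subsets with sum $T$.
\end{proof}

\end{document}
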